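# Stability and Minimax Analysis of Decentralized Multi-Task Learning: Limited Communication Acts as Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized learning lets $m$ agents, each holding $n$ private examples, improve their models by exchanging messages with their neighbors. We determine how much $T$ rounds of communication can help when the agents have different distributions and each is tested on its own. The network is any fixed connected undirected graph. The tasks are related by any compact convex constraint on the Gram matrix of the comparator models. For black-box first-order algorithms with unrestricted local computation and message size, we identify the dimension-free minimax excess risk up to powers of $\log m$. The result covers convex Lipschitz losses and, in the realizable case, convex losses with Lipschitz or Hölder continuous gradients. It says that having only $T$ rounds is as harmful as letting the agents' coordinate frames drift by $1/T$ across every edge. In particular, the agents can match the best common model at the pooled statistical rate in a number of rounds independent of $n$. The upper bound follows from a stability analysis and a duality argument. The lower bound encodes secret sharing in a convex loss.

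## 1. Introduction

In many learning problems the data are spread over agents who cannot pool them. Decentralized methods let each agent keep a local model and communicate along the edges of a graph. The basic statistical question is how much test performance a given amount of communication can buy.

Stability analysis addresses this question one algorithm at a time. Zeng and Lei (2025) showed that decentralized SGD (D-SGD) attains the pooled rate $1/\sqrt{mn}$ on convex Lipschitz problems with identically distributed data. Their guarantee takes $(mn)^2/g^2$ rounds, where $g$ is the spectral gap. They also obtained the fast rate $1/(mn)$ for smooth problems with low noise. Such results leave open what the best algorithm can achieve, and what happens when the agents face different tasks.

Our starting point is their idea of comparing two runs on neighboring datasets directly, without bounding the disagreement within each run. If an agent is tested on its own distribution, its generalization depends only on how its own model reacts to its own examples. Agreement is then unnecessary, and the algorithm can be designed to minimize this self-influence. We show that this principle is essentially optimal. Our contributions are as follows.

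- We determine the dimension-free minimax excess risk of black-box algorithms, up to powers of $\log m$, for every connected undirected network, every compact convex constraint on the tasks' Gram matrix, and all $n\ge2$ and $T\ge1$ (Theorem 3.3). This holds for convex Lipschitz problems and for realizable convex problems with Hölder continuous gradients.
- We give an algorithm attaining the bound. It alternates accelerated gossip with local proximal steps, and its weights are dual to the quantity that defines the rate.
- We prove the lower bound for randomized algorithms with arbitrary messages. It needs no linear-span assumption and holds however large $n$ is.

We count communication rounds, not local computation. Our lower bound gives different distributions to different agents, so it does not apply to identically distributed data.

Section 2 discusses related work, and Section 3 states the problem and the main theorem. Sections 4 and 5 give the upper and lower bounds. Section 6 gives applications, and Section 7 concludes. The proofs are in the appendices.

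## 2. Related Work

### 2.1. Algorithmic Stability

Stability yields dimension-free guarantees for regularized risk minimization (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010) and for SGD (Hardt et al., 2016). Lei and Ying (2020) extended the analysis of SGD to Hölder continuous gradients. For D-SGD, see Richards and Rebeschini (2020), Le Bars et al. (2024) and Zeng and Lei (2025). Recent extensions give high-probability bounds (Wang et al., 2026) and treat directed graphs (Liang et al., 2026).

### 2.2. Decentralized and Multi-Task Learning

Communication lower bounds for minimizing a sum of convex functions were proved by Arjevani and Shamir (2015) and Scaman et al. (2018). Lee et al. (2015) considered randomly partitioned data, and Kluger et al. (2026) considered fresh stochastic gradients. All of these works ask for one common model.

Quadratic coupling of related tasks goes back at least to Evgeniou et al. (2005). The closest work to ours is Wang et al. (2018). They analyzed Laplacian-regularized empirical risk minimization by stability and solved it by accelerated proximal methods, with the task graph equal to the communication graph. Our algorithm follows their template. We add matrix-valued weights, their optimal design for a general task relation, and a matching lower bound.

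Chen et al. (2023) studied minimax rates for personalized learning without a communication constraint. Hanzely et al. (2020) proved communication lower bounds for optimizing one personalized objective, which do not rule out learning faster by other means. We know of no earlier characterization of the joint effect of task relation, network and number of rounds.

## 3. Problem Setup

The agents $[m]$, $m\ge2$, are the vertices of a connected undirected graph. We write $k\sim l$ for adjacency and $\operatorname{dist}$ for graph distance. Agent $k$ holds a sample $S_k$ of $n\ge2$ examples from a distribution $P_k$, and all examples are independent. For a loss $\ell(\cdot;z):\mathbb R^d\to[0,\infty)$, the risk $R_k(\theta)=\mathbb E_{z\sim P_k}\ell(\theta;z)$ is assumed finite. We write $R_S$ for the empirical risk on a sample $S$. For a matrix $\Theta$ with rows $\theta_1,\dots,\theta_m$, let
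$$R(\Theta)=\frac1m\sum_{k=1}^mR_k(\theta_k).$$

A *task relation* is a nonempty compact convex set $\mathcal K\ne\{0\}$ of positive semidefinite $m\times m$ matrices. We call $\Theta$ a *comparator* if $\Theta\Theta^\top\in\mathcal K$. Examples include a common model of bounded norm, known groups sharing a model, and bounded models with prescribed bounds on their pairwise distances. The relation need not have anything to do with the network.

**Definition 3.1** (Problem classes). Fix $L>0$ and $\alpha\in[0,1]$. All losses are convex in $\theta$.

- For $\alpha=0$, they are $L$-Lipschitz.
- For $\alpha>0$, they satisfy $\|\nabla\ell(\theta;z)-\nabla\ell(\theta';z)\|\le L\|\theta-\theta'\|^\alpha$, and the problem is *realizable*: some comparator has $R(\Theta)=0$.

Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_*$ is the nuclear norm. We write $\log$ for $\log_2$ and $e_k$ for standard basis vectors. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

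### 3.1. Decentralized Algorithms

A $T$-round algorithm has $T+1$ phases of local computation separated by $T$ exchanges. In a phase, each agent may adaptively query the value and the minimum-norm subgradient of the loss on its own examples, at any points. This is the only access to the loss. In an exchange, each agent sends arbitrary messages to its neighbors. After the last phase, agent $k$ outputs $\hat\theta_k$.

The algorithm may use shared randomness, and it knows the graph, $\mathcal K,L,\alpha,n$ and $T$. Its number of queries is bounded by an arbitrary finite function of these quantities, independent of $d$. The minimax excess risk is
$$\varepsilon_T(\mathcal K)=\inf_{\text{algorithms}}\ \sup\ \big\{\mathbb E R(\hat\Theta)-R(\Theta)\big\}.$$
The supremum is over dimensions, problems in the class, and comparators.

### 3.2. Communication and Heterogeneity

**Definition 3.2** (Drift complexity). A *$\delta$-drift* is a family of linear maps $A_k:\mathbb R^d\to\mathbb R^m$ with $\|A_k\|\le1$, and $\|A_k-A_l\|\le\delta$ whenever $k\sim l$. Define
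$$N(\mathcal K,\delta)=\sup\Big(\sum_{k=1}^m|\langle e_k,A_k\theta_k\rangle|^{1+\alpha}\Big)^{\frac1{1+\alpha}},$$
where the supremum is over dimensions, comparators and $\delta$-drifts.

For $\alpha=0$, this is the largest nuclear norm of a matrix with rows $A_k\theta_k$, since all the $A_k$ may be multiplied by a common orthogonal matrix.

**Theorem 3.3** (Minimax risk). *For every connected graph, task relation $\mathcal K$, $\alpha\in[0,1]$, $n\ge2$ and $T\ge1$,*
$$\frac Lm\Big(\frac{N(\mathcal K,1/T)}{\sqrt n\,\log^2m}\Big)^{1+\alpha}\lesssim\varepsilon_T(\mathcal K)\lesssim\frac Lm\Big(\frac{N(\mathcal K,1/T)\log m}{\sqrt n}\Big)^{1+\alpha}.$$
*Moreover, $\lim_{T\to\infty}\varepsilon_T(\mathcal K)$ equals $\frac Lm\big(N(\mathcal K,0)/\sqrt n\big)^{1+\alpha}$ up to universal constants.*

*Remark 3.4* (Interpretation). With unlimited communication, the risk is governed by the comparators $(\theta_k)$. With $T$ rounds, the same formula applies to the distorted comparators $(A_k\theta_k)$. The network matters only through the distortions it permits. The proof is in Section C.

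## 4. Upper Bounds

Write $\mathcal K=\{\Psi\Gamma\Psi^\top:\Gamma\in\mathcal K_0\}$. Here $\Psi\in\mathbb R^{m\times p}$ has full column rank and rows $\psi_k$, and $\mathcal K_0$ is a compact convex set of positive semidefinite matrices. One can always take $p=m$ and $\Psi=I$. For a common model, one can take $p=1$ and $\psi_k=1$. Every comparator has the form $\Psi X$ with $XX^\top\in\mathcal K_0$.

A *state* $U=(U_1,\dots,U_m)$ gives agent $k$ a matrix $U_k\in\mathbb R^{p\times d}$ and the model $\theta_k(U)=U_k^\top\psi_k$. The *weights* are $p\times p$ matrices $M_k\succ0$ on the vertices and $E_{kl}=E_{lk}\succeq0$ on the edges. Put
$$\|U\|_M^2=\sum_k\operatorname{tr}(U_k^\top M_kU_k),\qquad Q(U)=\|U\|_M^2+\sum_{\text{edges }kl}\operatorname{tr}\big((U_k-U_l)^\top E_{kl}(U_k-U_l)\big).$$
The weights are *$\delta$-admissible* if $\delta^2\sum_{l\sim k}E_{kl}\preceq M_k$ for all $k$. In that case
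$$\|U\|_M^2\le Q(U)\le\kappa\|U\|_M^2,\qquad\kappa:=1+2/\delta^2.\tag{4.1}$$
The *resistance* of agent $k$ is $\omega_k=\sup_{U\ne0}\|\theta_k(U)\|^2/Q(U)$. It does not depend on $d$, because both quadratic forms are sums over columns.

Each agent takes two disjoint subsamples $S_k',S_k''$ of size $n'=\lfloor n/2\rfloor\ge n/3$. For $\mu>0$, let $\hat U$ minimize
$$F(U)=\sum_kR_{S'_k}(\theta_k(U))+\frac\mu2Q(U).$$
The proximal gradient map $\mathcal T$ of $F$ in the norm $\|\cdot\|_M$ consists of a gossip step and a local step:
$$Y_k=V_k-\frac1\kappa\Big(V_k+M_k^{-1}\sum_{l\sim k}E_{kl}(V_k-V_l)\Big),$$
$$\mathcal T(V)_k=\arg\min_X\Big\{R_{S_k'}(X^\top\psi_k)+\frac{\mu\kappa}2\operatorname{tr}\big((X-Y_k)^\top M_k(X-Y_k)\big)\Big\}.$$

**Algorithm 1.**

1. Set $U^0=V^0=\mathcal T(0)$.
2. For $t=0,\dots,T-1$, set $U^{t+1}=\mathcal T(V^t)$ and $V^{t+1}=U^{t+1}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(U^{t+1}-U^t)$.
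3. Output $\hat\theta_k=\arg\min_\theta\big\{R_{S_k''}(\theta)+\frac\mu{2\omega_k}\|\theta-\theta_k(U^T)\|^2\big\}$.

This takes $T$ rounds, and each message consists of $p$ vectors. If $\omega_k=0$, then $\psi_k=0$; agent $k$ outputs zero, and terms divided by $\omega_k$ are omitted.

### 4.1. Stability Analysis

Let $q=(1+\alpha)/(1-\alpha)\in[1,\infty]$ and $\eta_k=\omega_k/(\mu n')$. The resistance controls an agent's influence on itself. All results of this section are proved in Section A.

**Lemma 4.1** (Stability bound). *Replace one example $z$ of $S_k'$ by $z'$, and let $\theta,\theta'$ be the values of $\theta_k(\hat U)$ before and after. Then $\|\theta-\theta'\|\le\eta_k(\|v\|+\|v'\|)$ for some $v\in\partial\ell(\theta;z)$ and $v'\in\partial\ell(\theta';z')$. Consequently,*
$$\mathbb ER_k(\theta_k(\hat U))\le c\,\mathbb ER_{S_k'}(\theta_k(\hat U))+b_k\tag{4.2}$$
*in each of the following cases:*

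- *$\alpha=0$, with $c=1$ and $b_k=2L^2\eta_k$;*
- *$0<\alpha<1$, with $c=50$ and $b_k=25(\eta_kL^{2/(1+\alpha)})^q$;*
- *$\alpha=1$ and $\eta_kL\le1$, with $c=50$ and $b_k=0$.*

### 4.2. Convergence Analysis

Put $\delta_T=7\log(2T)/T$.

**Lemma 4.2** (Optimization error). *If the weights are $\delta$-admissible with $\delta\ge\delta_T$, then*
$$\sum_k\frac{\|\theta_k(U^T)-\theta_k(\hat U)\|^2}{\omega_k}\le Q(\hat U).$$

The required accuracy does not depend on $n$. Step 3 uses fresh examples to turn this error into a term absorbed by the regularizer.

### 4.3. Excess Risk Analysis

**Theorem 4.3** (Risk bound). *Let the weights be $\delta$-admissible with $\delta\ge\delta_T$, and suppose $\|\omega\|_q\le\bar N$. For a suitable $\mu$ depending only on $L,\alpha,n,\bar N$, the following holds for every deterministic state $V$ with $Q(V)\le\bar N$. If $\Theta$ has rows $\theta_k(V)$, then*
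$$\mathbb ER(\hat\Theta)\le R(\Theta)+\frac{5L\bar N}{m\sqrt n}\quad(\alpha=0),\qquad \mathbb ER(\hat\Theta)\lesssim R(\Theta)+\frac Lm\Big(\frac{\bar N}{\sqrt n}\Big)^{1+\alpha}\quad(\alpha>0).$$

It remains to choose the weights. The next result shows that drifts are the only obstruction to small resistances.

**Theorem 4.4** (Optimal weights). *Let $\delta>0$ and $N=N(\mathcal K,\delta)$. There are $\delta$-admissible weights with $\|\omega\|_q\le9N$ and $\operatorname{tr}(\Gamma\sum_kM_k)\le5N$ for all $\Gamma\in\mathcal K_0$.*

**Corollary 4.5.** $\displaystyle\varepsilon_T(\mathcal K)\lesssim\frac Lm\Big(\frac{N(\mathcal K,\delta_T)}{\sqrt n}\Big)^{1+\alpha}$.

*Remark 4.6* (Comparison). For $p=1$, $\alpha=0$ and fixed Laplacian weights, Lemma 4.1 is essentially the stability argument of Wang et al. (2018). Minimizing total resistance over scalar weights was studied by Ghosh et al. (2008). Matrix weights also let an agent relay information about tasks unrelated to its own.

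## 5. Lower Bounds

A family $\mathcal C$ of disjoint sets of agents, called *clusters*, is *$r$-separated* if distinct clusters are at distance at least $r$. Define
$$\Lambda_r(\mathcal K)=\sup\Big(\sum_{C\in\mathcal C}\sum_{k\in C}|\langle\xi_k,\theta_k\rangle|^{1+\alpha}\Big)^{\frac1{1+\alpha}}.$$
The supremum is over dimensions, comparators, $r$-separated families, and vectors $\xi_k$ that are orthonormal within each cluster. For $\alpha=0$, it equals $\sup\sum_C\|\Theta_C\|_*$, where $\Theta_C$ consists of the rows in $C$.

**Theorem 5.1** (Lower bound). *For all integers $r,T\ge1$,*
$$\varepsilon_T(\mathcal K)\gtrsim\frac Lm\Big(\frac{\Lambda_r(\mathcal K)}{\lceil(T+1)/r\rceil\sqrt n}\Big)^{1+\alpha}.$$

A single scale $r$ always captures the drift complexity up to logarithms.

**Theorem 5.2** (From drifts to clusters). *For every $T\ge1$,*
$$N(\mathcal K,1/T)\le12\log m\,\log(2T)\max_{1\le r\le T}\frac rT\Lambda_r(\mathcal K).$$

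*Remark 5.3* (Novelty). Classical lower bounds split a chain of coupled variables between agents. That fails here, because each agent may simply minimize its own part. We instead place a whole chain inside each agent's risk. Every link is protected by a secret, and $n$ examples reveal too few shares to recover it (Shamir, 1979). The orthogonality of the $\xi_k$ ensures that other agents in the cluster cannot help. Progress on each link must therefore wait for messages from another cluster. Hiding later links by random rotations follows Woodworth and Srebro (2016). Both theorems are proved in Section B.

## 6. Applications

### 6.1. Matching the Best Common Model

Let $\mathcal K_{\rm com}=\{t\mathbf 1\mathbf 1^\top:0\le t\le B^2\}$. Its comparators are the common models of norm at most $B$. Let $W$ be a symmetric doubly stochastic mixing matrix on the graph, with gap $g=1-\lambda_2(W)>0$. Put
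$$h=m\max_k[(I-W)^+]_{kk}\le m/g.$$

**Corollary 6.1.** *For all $T\ge1$,*
$$L\Big[\frac{B^2}{mn}\Big(1+\frac m{T^2}\Big)\Big]^{\frac{1+\alpha}2}\lesssim\varepsilon_T(\mathcal K_{\rm com})\lesssim L\Big[\frac{B^2}{mn}\Big(1+\frac{h\log^2(2T)}{T^2}\Big)\Big]^{\frac{1+\alpha}2}.$$
*The upper bound uses one vector per message.*

For the lazy simple random walk, $h=O(m)$ on complete graphs, regular expanders and tori of fixed dimension at least three. On the two-dimensional torus, $h=O(m\log m)$. On all these networks, $\sqrt m$ rounds are necessary and sufficient for the pooled rate, up to logarithms. This includes the realizable smooth rate $LB^2/(mn)$.

**Table 1.** Rounds to reach accuracy of order $LB/\sqrt{mn}$ for convex Lipschitz losses and lazy $W$. The rows differ in their assumptions and goals.

| Reference | Data | Local work per round | Error measured on | Rounds |
|---|---|---|---|---|
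| Zeng and Lei (2025) | identically distributed | one subgradient | common risk | $O((mn)^2/g^2)$ |
| Scaman et al. (2018) | arbitrary | many subgradients | pooled training objective | $O(\sqrt{mn/g})$ |
| Corollary 6.1, upper bound | heterogeneous | proximal step | agents' own risks | $O(\sqrt h\log(2+h))$ |
| Corollary 6.1, lower bound | heterogeneous | unrestricted | agents' own risks | $\Omega(\sqrt m)$ |

With identical distributions, convexity passes our upper bound to the network average of the models, which is the output studied by Zeng and Lei (2025).

### 6.2. Different Tasks

Let $\mathcal K^{(s)}$ be defined by $\|\theta_k\|\le B$ for all $k$ and $\|\theta_k-\theta_l\|\le sB$ for $k\sim l$.

**Corollary 6.2.** *For $s,\delta\ge0$,*
$$\tfrac12N(\mathcal K_{\rm com},s+\delta)\le N(\mathcal K^{(s)},\delta)\le N(\mathcal K_{\rm com},s+\delta).$$
*Hence, up to powers of $\log m$, the minimax risk depends on $s$ and $T$ only through $s+1/T$.*

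**Corollary 6.3.** *Let $\alpha=0$ and let the graph have diameter $D$. With suprema over comparators,*
$$\sup\|\Theta\|_*+\frac{1}T\sup\sum_k\|\theta_k\|\lesssim\frac{m\sqrt n}L\varepsilon_T(\mathcal K)\lesssim\sup\|\Theta\|_*+\frac{D\log(2T)}T\sup\sum_k\|\theta_k\|.$$

*Remark 6.4* (Placement matters). Let $\alpha=0$. Divide a cycle into $p$ equal groups, and let comparators be constant on groups, with norms at most $B$.

If the groups are arcs, apply Corollary 6.1 within each arc, where $h=O((m/p)^2)$. This gives risk $O(LB\sqrt{p/(mn)})$ after $O((m/p)\log m)$ rounds.

Now let the groups be the residue classes modulo $p$, and let $p\le r=T+1\le m/2$. Give the groups orthogonal models of norm $B$. There are $\lfloor m/(2r)\rfloor$ arcs of $r$ agents that are $r$-separated, and each has nuclear norm at least $B\sqrt{rp/2}$. Theorem 5.1 gives $\varepsilon_T\gtrsim LB\sqrt{p/(nT)}$. For $p\ll m$, the same accuracy therefore needs $\Omega(m)$ rounds. The two problems have the same network and the same task relation up to relabeling.

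## 7. Conclusions

We determined, up to powers of $\log m$, the dimension-free minimax risk of black-box decentralized multi-task learning for convex Lipschitz problems and realizable convex Hölder problems. A limit of $T$ rounds has the same effect as a drift of $1/T$ per edge, and a method designed through stability attains the resulting rate.

Several questions remain. The logarithmic factors may be improvable. We have not determined the minimax risk of smooth problems with noise, or of nonconvex task relations such as unknown groups. Finally, messages contain up to $m$ vectors for a general relation, and the effect of a bandwidth limit is open.

## A. Proofs for Upper Bounds

### A.1. Proofs on Stability Analysis

*Proof of Lemma 4.1.* Let $\Delta$ be the difference of the two minimizers. The part common to the two objectives is a convex function plus $\frac\mu2Q$. Its strong monotonicity and the two optimality conditions give subgradients $v,v'$ with
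$$\mu Q(\Delta)\le\frac1{n'}\langle v-v',\theta'-\theta\rangle.$$
Since $\|\theta-\theta'\|^2\le\omega_kQ(\Delta)$, the first claim follows.

Now draw $z'$ independently from $P_k$. By exchangeability,
$$\mathbb E\ell(\theta';z)=\mathbb ER_k(\theta_k(\hat U)),\qquad\mathbb E\ell(\theta;z)=\mathbb E\ell(\theta';z')=\mathbb ER_{S'_k}(\theta_k(\hat U)).$$
For $\alpha=0$, we have $\ell(\theta';z)\le\ell(\theta;z)+2L^2\eta_k$, which proves (4.2).

For $\alpha>0$, we use the self-bounding inequality for nonnegative functions with Hölder gradients (Lei and Ying, 2020):
$$\|\nabla\ell\|\le(1+1/\alpha)^{\frac\alpha{1+\alpha}}L^{\frac1{1+\alpha}}\ell^{\frac\alpha{1+\alpha}}\le2L^{\frac1{1+\alpha}}\ell^{\frac\alpha{1+\alpha}}.$$
Let $u=\max\{\ell(\theta;z),\ell(\theta';z'),b_k/25\}$. The hypotheses give $\eta_kL^{2/(1+\alpha)}\le u^{(1-\alpha)/(1+\alpha)}$, where the right side is $1$ if $\alpha=1$. Hence $\|\theta-\theta'\|\le4(u/L)^{1/(1+\alpha)}$, and
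$$\ell(\theta';z)\le\ell(\theta;z)+\|v\|\|\theta-\theta'\|+L\|\theta-\theta'\|^{1+\alpha}\le u+8u+16u.$$
Bound the maximum defining $u$ by a sum and take expectations. ∎

### A.2. Proofs on Convergence Analysis

*Proof of Lemma 4.2.* By (4.1), $\frac\mu2Q$ is $\mu$-strongly convex and $\mu\kappa$-smooth in $\|\cdot\|_M$. Step 2 is the accelerated proximal gradient method for this setting, so (Beck, 2017, Theorem 10.42)
$$F(U^T)-F(\hat U)\le(1-\kappa^{-1/2})^T\Big(F(U^0)-F(\hat U)+\frac\mu2\|U^0-\hat U\|_M^2\Big).$$
The proximal gradient inequality (Beck, 2017, Theorem 10.16) applied to $U^0=\mathcal T(0)$ gives
$$F(U^0)-F(\hat U)+\frac{\mu\kappa}2\|U^0-\hat U\|_M^2\le\frac{\mu\kappa}2\|\hat U\|_M^2.$$
By strong convexity, $Z=U^T-\hat U$ therefore satisfies $\|Z\|_M^2\le\kappa e^{-T/\sqrt\kappa}Q(\hat U)$.

Apply the definition of $\omega_k$ to the state that equals $Z_k$ at $k$ and zero elsewhere. By (4.1), $\|\theta_k(Z)\|^2/\omega_k\le\kappa\operatorname{tr}(Z_k^\top M_kZ_k)$. Summing over $k$, it suffices to check that $2\sqrt\kappa\ln\kappa\le T$.

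Put $x=1/\delta\le T/(7\log(2T))$. If $x\le1$, then $\sqrt\kappa\le\sqrt3$ and $\ln\kappa\le2x$. If $x>1$, then $\sqrt\kappa\le\sqrt3x$ and $\ln\kappa\le2\log(2T)$. In both cases $2\sqrt\kappa\ln\kappa\le4\sqrt3\,x\log(2T)\le T$. ∎

### A.3. Proofs on Excess Risk Analysis

*Proof of Theorem 4.3.* Condition on all the samples $S_k'$. The proof of Lemma 4.1 applies to the objective in Step 3, with the same $\eta_k$. Comparing its minimizer with $\theta_k(\hat U)$, which is independent of $S_k''$, gives
$$\mathbb ER_k(\hat\theta_k)\le c\,\mathbb E\Big[R_k(\theta_k(\hat U))+\frac\mu{2\omega_k}\|\theta_k(\hat U)-\theta_k(U^T)\|^2\Big]+b_k.$$
Sum over $k$. Then use Lemma 4.2, inequality (4.2) and $F(\hat U)\le F(V)$:
$$m\,\mathbb ER(\hat\Theta)\le c^2\,\mathbb EF(\hat U)+(c+1)\sum_kb_k\le c^2\Big(mR(\Theta)+\frac{\mu\bar N}2\Big)+(c+1)\sum_kb_k.$$
Note that $\|\eta\|_q\le3\bar N/(\mu n)$.

For $\alpha=0$, the excess terms total at most $\mu\bar N/2+12L^2\bar N/(\mu n)$. Take $\mu=5L/\sqrt n$.

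For $\alpha>0$, put $\tau=L(\bar N/\sqrt n)^{1+\alpha}$ and take $\mu=3\tau/\bar N$. Then $L^{2/(1+\alpha)}\|\eta\|_q\le\tau^{1/q}$. For $\alpha<1$, this gives $\sum_kb_k\le25\tau$. For $\alpha=1$, it gives the required condition $\eta_kL\le1$. ∎

*Proof of Theorem 4.4.* The conjugate exponent of $q$ is $q'=(1+\alpha)/(2\alpha)$, read as $\infty$ when $\alpha=0$. Fix $u\in\mathbb R_+^m$ with $\|u\|_{q'}\le1$. We first find admissible weights satisfying the trace bound and $\sum_ku_k\omega_k\le8N$.

For $\epsilon>0$, consider the following convex program in $U_k\in\mathbb R^{p\times m}$ and $\Gamma\in\mathcal K_0$:
$$\text{maximize }\sum_k\sqrt{u_k}\,\langle e_k,U_k^\top\psi_k\rangle$$
$$\text{subject to }\ U_kU_k^\top\preceq\Gamma+\epsilon I,\qquad(U_k-U_l)(U_k-U_l)^\top\preceq\delta^2(\Gamma+\epsilon I)\quad(k\sim l).$$
At a feasible point, the maps $A_k=U_k^\top(\Gamma+\epsilon I)^{-1/2}$ form a $\delta$-drift. The vectors $\theta_k=\Gamma^{1/2}\psi_k$ form a comparator, and $\|U_k^\top\psi_k-A_k\theta_k\|\le\sqrt\epsilon\|\psi_k\|$. By Hölder's inequality, the value of the program is at most $N+\sqrt\epsilon\sum_k\|\psi_k\|$. Choose $\epsilon$ so that this is at most $2N$.

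The point $U=0$ is strictly feasible. Lagrange duality therefore gives matrices $X_k\succeq0$ and $E_{kl}\succeq0$ such that, for all $U$ and all $\Gamma\in\mathcal K_0$,
$$\sum_k\sqrt{u_k}\langle e_k,\theta_k(U)\rangle-Q_0(U)+\operatorname{tr}\Big((\Gamma+\epsilon I)\Big(\sum_kX_k+\delta^2\sum_{\text{edges}}E_{kl}\Big)\Big)\le2N.\tag{A.1}$$
Here $Q_0$ is the form $Q$ with $X_k$ in place of $M_k$. Set
$$M_k=X_k+\delta^2\sum_{l\sim k}E_{kl}+\epsilon'I.$$
These weights are admissible. Taking $U=0$ in (A.1) gives $\operatorname{tr}(\Gamma\sum_kM_k)\le4N+\epsilon'm\operatorname{tr}\Gamma$. This is at most $5N$ for small $\epsilon'>0$.

Since $Q\ge Q_0$, (A.1) also gives $\sum_k\sqrt{u_k}\langle e_k,\theta_k(U)\rangle-Q(U)\le2N$. The left side separates over the $m$ columns of $U$, and its supremum over column $k$ is $u_k\omega_k/4$. Thus $\sum_ku_k\omega_k\le8N$.

To remove the dependence on $u$, note that $\omega_k/4=\sup_U\{\langle e_k,\theta_k(U)\rangle-Q(U)\}$ is convex in the weights. Admissibility and the trace bound are convex constraints. So the set $\mathcal O$ of vectors that dominate $\omega$ coordinatewise, for some such weights, is convex and upward closed.

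Suppose $\mathcal O$ missed the open $\ell_q$-ball of radius $9N$. Separation would give $u\ge0$ with $\|u\|_{q'}=1$ and $\langle u,\cdot\rangle\ge9N$ on $\mathcal O$. This contradicts the first part. ∎

*Proof of Corollary 4.5.* Use the weights of Theorem 4.4 with $\delta=\delta_T$. For a comparator $\Psi X$, the constant state $V_k=X$ has $Q(V)=\operatorname{tr}(XX^\top\sum_kM_k)\le5N$. Apply Theorem 4.3 with $\bar N=9N$, using a comparator of zero risk when $\alpha>0$.

It remains to implement the local minimizations with finitely many queries. On any ball centered at the origin, the losses have a Lipschitz constant independent of $d$ and of the data. For $\alpha>0$, this holds because they are almost surely minimized at the bounded points of a comparator. Each local problem is strongly convex, so the subgradient method solves it to any prescribed accuracy with a number of queries independent of $d$. The algorithm composes finitely many maps with dimension-free Lipschitz constants, and its iterates stay in a ball of dimension-free radius. Its output can therefore be approximated arbitrarily well. ∎

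## B. Proofs for Lower Bounds

### B.1. A Convex Secret-Sharing Gadget

Let $\mathbb F$ be a prime field with more than $2n$ elements. Let $\mathcal P$ be the set of polynomials over $\mathbb F$ of degree at most $n$. Distinct members agree on at most half of the points $1,\dots,2n$. Any $n$ or fewer values of a member are shared by at least $|\mathbb F|$ members.

Let $\mathcal X$ be the Euclidean space with orthonormal basis $\{e_{j,v}:j\in[2n],v\in\mathbb F\}\cup\{e_f:f\in\mathcal P\}$. Define
$$w_f=\frac1{2\sqrt n}\sum_{j=1}^{2n}e_{j,f(j)}+\frac1{\sqrt2}e_f,\qquad\pi_f(x)=\sqrt2\langle e_f,x\rangle.$$
Then $\|w_f\|=1$ and $\pi_s(w_f)=\mathbb 1\{s=f\}$. Let $D_{j,v}(y,x)$ be the distance from $(y,x)\in\mathbb R\times\mathcal X$ to the convex cone generated by $\{(1,w_f):f(j)=v\}$. This function is convex and $1$-Lipschitz, and $D_{j,v}(y,x)\le|y|+\|x\|$.

**Lemma B.1.** *For all $s\in\mathcal P$ and all $(y,x)$,*
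$$|y-\pi_s(x)|\le11\sqrt n\,\bar D,\qquad\text{where }\bar D=\frac1{2n}\sum_{j=1}^{2n}D_{j,s(j)}(y,x).$$

*Proof.* The functional $\phi_j(y,x)=y-2\sqrt n\langle e_{j,s(j)},x\rangle$ has norm at most $\sqrt{5n}$. It satisfies $\phi_j(1,w_f)=\mathbb 1\{f(j)\ne s(j)\}$, so it vanishes on the cone defining $D_{j,s(j)}$. Hence the average $\phi$ of the $\phi_j$ satisfies
$$|\phi(y,x)|\le\sqrt{5n}\,\bar D,\qquad\phi(1,w_f)\ge\tfrac12\mathbb 1\{f\ne s\}.$$
One of the cones contains a point $\zeta=\sum_f\lambda_f(1,w_f)$, with $\lambda\ge0$, within distance $\bar D$ of $(y,x)$. Therefore
$$\sum_{f\ne s}\lambda_f\le2\phi(\zeta)\le4\sqrt{5n}\,\bar D.$$
The functional $y-\pi_s(x)$ has norm $\sqrt3$ and takes the value $\sum_{f\ne s}\lambda_f$ at $\zeta$. The claim follows from $4\sqrt5+\sqrt3<11$. ∎

### B.2. Proof of Theorem 5.1

Fix an algorithm, a comparator $\Theta$, an $r$-separated family, and vectors $\xi_k$ as in the definition of $\Lambda_r$. All these vectors lie in some $\mathbb R^{d_1}$. After changing signs, $a_k:=\langle\xi_k,\theta_k\rangle\ge0$. Agents in clusters are called *active*. All other agents have the zero loss. Put
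$$H=\lceil(T+1)/r\rceil,\qquad B_0=1+\max_k\|\theta_k\|,\qquad\sigma_k=\frac{a_k}{36H\sqrt n}.$$
Fix $0<\gamma\le1/(2\sqrt H)$. We will choose $|\mathbb F|$ large and then $d_0$ large.

**Step 1: the random instance.** Regard $\mathbb R^{d_1}\oplus\mathcal X^m$ as a subspace of $\mathbb R^{d_0}$, and let $\iota_k$ embed $\mathcal X$ as its $k$-th copy. Independently, draw uniform secrets $s_{k,t}\in\mathcal P$ and Haar orthogonal matrices $O_t$ on $\mathbb R^{d_0}$, for active $k$ and $t\in[H]$. With $w=w_{s_{k,t}}$, define the isometries
$$I_{k,t}x=\langle w,x\rangle\xi_k+\iota_k\big(x-\langle w,x\rangle w\big),\qquad J_{k,t}=O_tI_{k,t}.$$
The dimension is $d=Hd_0$. For $\theta=(\theta^1,\dots,\theta^H)$, put
$$x_{k,t}=J_{k,t}^\top\theta^t,\qquad y_{k,t}=\pi_{s_{k,t}}(x_{k,t}),\qquad y_{k,0}=a_k/\sqrt H.$$
Let $P_k$ be uniform on $\{k\}\times[2n]$. With $\rho(\theta)=\max\{\|\theta\|,B_0\}$, define
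$$\ell_0(\theta;(k,j))=\frac{G_k}{3\sqrt H}\sum_{t=1}^H\Big[\max\big\{D_{j,s_{k,t}(j)}(y_{k,t-1},x_{k,t}),\ \gamma\rho(\theta)\big\}-\gamma B_0\Big].\tag{B.1}$$
This function is convex and nonnegative. A displacement $\Delta$ changes the sum by at most
$$(1+\sqrt2)\sum_t\|\Delta^t\|+H\gamma\|\Delta\|\le3\sqrt H\|\Delta\|,$$
so $\ell_0$ is $G_k$-Lipschitz.

For $\alpha=0$, take $G_k=L$ and $\ell=\ell_0$. For $\alpha>0$, take $G_k=\frac L8(\sigma_k/2)^\alpha$ and smooth by infimal convolution, as in Guzmán and Nemirovski (2015):
$$\ell(\theta;z)=\min_u\Big\{\ell_0(u;z)+\frac L8\|\theta-u\|^{1+\alpha}\Big\}.\tag{B.2}$$

We check that (B.2) has the required regularity. It is convex, and the minimizer $u$ is unique. The gradient of $\|\cdot\|^{1+\alpha}$ is $\alpha$-Hölder with constant at most $2(1+\alpha)$. Keeping $u$ fixed and omitting $z$, we get
$$\ell(\theta+v)\le\ell(\theta)+\langle\beta,v\rangle+\tfrac L4\|v\|^{1+\alpha}\quad\text{for all }v,\tag{B.3}$$
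where $\beta$ is the gradient of $\frac L8\|\cdot\|^{1+\alpha}$ at $\theta-u$. Thus $\nabla\ell(\theta)=\beta$. For $\|v\|=\|\theta'-\theta\|$, convexity and (B.3) give
$$\langle\nabla\ell(\theta')-\nabla\ell(\theta),v\rangle\le\ell(\theta'+v)-\ell(\theta)-\langle\nabla\ell(\theta),\theta'+v-\theta\rangle\le L\|v\|^{1+\alpha}.$$
So the gradient is $\alpha$-Hölder with constant $L$.

Finally, the vectors $\theta_k^*=H^{-1/2}(O_1\theta_k,\dots,O_H\theta_k)$ have the same Gram matrix as $\Theta$. At $\theta_k^*$, we have $x_{k,t}=a_kw_{s_{k,t}}/\sqrt H$ and $y_{k,t}=a_k/\sqrt H$ for every $t$. All distances in (B.1) vanish, and $\rho(\theta_k^*)=B_0$. Thus $\Theta^*$ is a comparator with zero risk.

**Step 2: a truncated run.** Divide the $T+1$ phases into $H$ consecutive epochs of at most $r$ phases. In the *truncated run*, queries in epoch $t$ are answered for the loss obtained by deleting the distances with index greater than $t$ from (B.1).

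The *probe* of a query is the query point itself if $\alpha=0$. If $\alpha>0$, it is the minimizer in (B.2) for the truncated loss. Each output is counted as one further probe in epoch $H$. Call a probe $\theta$ of active agent $k$ in epoch $t$ *blind* if
$$|y_{k,t}|\le\gamma\|\theta\|/2\qquad\text{and}\qquad\|x_{k,t'}\|\le\gamma\|\theta\|/4\ \text{ for all }t'>t.$$

At a blind probe, every deleted distance is at most $\frac34\gamma\|\theta\|<\gamma\rho(\theta)$. So $\ell_0$ and its truncation agree in a neighborhood of the probe. For $\alpha=0$, the oracle answers agree. For $\alpha>0$, the probe is a local, hence global, minimizer of the untruncated problem (B.2), and again the answers agree. By induction, if all probes of the truncated run are blind, it coincides with the real run.

**Step 3: probes are blind.** Consider a probe $\theta$ of agent $k\in C$ in epoch $t$ of the truncated run. Within an epoch, information travels at most $r-1$ edges. No answer received by another cluster in that epoch can reach $k$. Hence $\theta$ is measurable with respect to the $\sigma$-field $\mathcal F$ generated by:

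- the algorithm's randomness and all the examples;
- all secrets and rotations with index less than $t$;
- the maps $J_{l,t}$ for $l\in C$;
- the values $s_{l,t}(j)$ for $l\in C$ and $(l,j)\in S_l$.

The vectors $(\xi_l)_{l\in C}$ are orthonormal, so the maps $(I_{l,t})_{l\in C}$ have mutually orthogonal ranges. Whatever the secrets are, $(J_{l,t})_{l\in C}$ is therefore a uniformly random isometry from $\mathcal X^C$ into $\mathbb R^{d_0}$. In particular, it is independent of the secrets.

Given $\mathcal F$, the secret $s_{k,t}$ is thus uniform among the polynomials with at most $n$ prescribed values. There are at least $|\mathbb F|$ of these. Since $x_{k,t}$ is $\mathcal F$-measurable,
$$\mathbb E[y_{k,t}^2\mid\mathcal F]\le2\|\theta\|^2/|\mathbb F|.$$
For $t'>t$, the map $J_{k,t'}$ is a uniform isometry independent of $\mathcal F$, so
$$\mathbb E[\|x_{k,t'}\|^2\mid\mathcal F]\le\|\theta\|^2\dim\mathcal X/d_0.$$
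The zero probe is blind. By Markov's inequality, the probability that $\theta$ is not blind is at most
$$\frac8{\gamma^2|\mathbb F|}+\frac{16H\dim\mathcal X}{\gamma^2d_0}.$$
The number of probes is bounded independently of $\mathbb F$ and $d_0$. Choose $|\mathbb F|$ and then $d_0$ so that all probes are blind with probability at least $1-\gamma$.

**Step 4: a blind output has large risk.** Let $\theta$ be a blind output of active agent $k$, so that $|y_{k,H}|\le\gamma\rho(\theta)$. Write $\mathbb E_j$ for the average over $j\in[2n]$. Telescoping and Lemma B.1 give
$$\frac{a_k}{\sqrt H}\le|y_{k,H}|+\sum_t|y_{k,t-1}-y_{k,t}|\le12\sqrt n\sum_t\mathbb E_j\max\big\{D_{j,s_{k,t}(j)}(y_{k,t-1},x_{k,t}),\gamma\rho(\theta)\big\}.$$
By (B.1),
$$\mathbb E_j\ell_0(\theta;(k,j))\ge G_k\big(\sigma_k-\gamma B_0\sqrt H/3\big).$$
For $\alpha>0$, the Lipschitz property of $\ell_0$ and the choice of $G_k$ give
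$$\ell\ge\ell_0-\sup_{x\ge0}\Big\{G_kx-\frac L8x^{1+\alpha}\Big\}\ge\ell_0-G_k\sigma_k/2.$$
Indeed, the expression in braces is nonpositive for $x\ge\sigma_k/2$. In both cases,
$$R_k(\theta)\ge\frac L8(\sigma_k/2)^{1+\alpha}-G_k\gamma B_0\sqrt H/3.$$

Risks are nonnegative, and the comparator has zero risk. Averaging over the secrets and rotations yields a fixed instance with expected excess risk at least
$$\frac{1-\gamma}m\sum_{k\text{ active}}\Big[\frac L8(\sigma_k/2)^{1+\alpha}-G_k\gamma B_0\sqrt H/3\Big].$$
Let $\gamma\to0$, and take the supremum in the definition of $\Lambda_r$. ∎

### B.3. Proof of Theorem 5.2

We use the standard ball-growing decomposition (Awerbuch, 1985; Linial and Saks, 1993).

**Lemma B.2.** *For every integer $r\ge1$, there is a random $r$-separated family that covers each agent with probability at least $1/2$, and in which every cluster lies within distance $r\log m$ of a center.*

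*Proof.* There are finitely many such families. By the minimax theorem, it suffices to cover half the total of any nonnegative weights on the agents.

Choose a remaining agent $c$ of largest weight. Let $B_i$ consist of the remaining agents within distance $ir$ of $c$. For some integer $0\le i\le\log m$, the weight of $B_{i+1}$ is at most twice that of $B_i$. Otherwise some ball would weigh more than $m$ times the weight of $c$. Keep $B_i$ as a cluster, delete $B_{i+1}$, and repeat. The clusters are $r$-separated and contain at least half the weight. ∎

We also need an extension fact. If $A:\mathbb R^d\to\mathbb R^m$ has norm at most $1$, the vectors $A^\top e_k$ have Gram matrix at most $I$. They become orthonormal after we append suitable coordinates. Appending zeros to the $\theta_k$ preserves all inner products $\langle A^\top e_k,\theta_k\rangle$.

Consequently, suppose $\mathcal C$ is $r$-separated and each cluster has an operator $A_C$ of norm at most $b$. Then
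$$\Big(\sum_{C\in\mathcal C}\sum_{k\in C}|\langle e_k,A_C\theta_k\rangle|^{1+\alpha}\Big)^{\frac1{1+\alpha}}\le b\,\Lambda_r(\mathcal K).\tag{B.4}$$

Fix a comparator and a $1/T$-drift, and put $J=\lfloor\log T\rfloor$. At level $0$, use the singleton clusters, each its own center. At levels $j=1,\dots,J$, draw independent families from Lemma B.2 with $r=2^j$.

Let $\chi_k^j\in[0,2]$ be the indicator that $k$ is covered at level $j$, divided by its probability. Let $A_k^j$ be the drift operator at the center of the cluster of $k$, or zero if $k$ is not covered. Since $\mathbb E\chi_k^j=1$ and the levels are independent, we have the telescoping identity
$$A_k=\sum_{j=0}^{J-1}\mathbb E\big[\chi_k^j\chi_k^{j+1}(A_k^j-A_k^{j+1})\big]+\mathbb E[\chi_k^JA_k^J].$$

The nonempty intersections of clusters at levels $j$ and $j+1$ form a $2^j$-separated family. On each intersection, $A_k^j-A_k^{j+1}$ is constant. Its norm is at most $3\cdot2^j\log m/T$, since the two centers are within distance $3\cdot2^j\log m$. The triangle inequality in $\ell_{1+\alpha}$ and (B.4) give
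$$N(\mathcal K,1/T)\le12\log m\sum_{j=0}^{J-1}\frac{2^j}T\Lambda_{2^j}(\mathcal K)+2\Lambda_{2^J}(\mathcal K).$$
Since $2^J>T/2$ and $J+1\le\log(2T)$, the theorem follows. ∎

## C. Proofs of the Main Theorem and Applications

We omit $\mathcal K$ from the notation when it is fixed. The function $N(\delta)$ is nondecreasing. Dividing a drift by $c\ge1$ shows that
$$N(c\delta)\le cN(\delta).\tag{C.1}$$
Singleton clusters give $\Lambda_1=\sup(\sum_k\|\theta_k\|^{1+\alpha})^{1/(1+\alpha)}$. Since $N(0)\ge\|\theta_k\|$ for every comparator and every $k$, we have $\Lambda_1\le mN(0)$. Writing $A_k=A_1+(A_k-A_1)$ and letting $D$ be the diameter, we obtain
$$N(\delta)\le N(0)+D\delta\Lambda_1\le(1+m^2\delta)N(0).\tag{C.2}$$
Finally, (B.4) with one cluster gives $N(0)\le\Lambda_r$ for every $r$. Theorem 5.1 with $r=T+1$ therefore implies
$$\varepsilon_T\gtrsim\frac Lm\big(N(0)/\sqrt n\big)^{1+\alpha}.\tag{C.3}$$

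*Proof of Theorem 3.3.* Suppose first that $T\le m^2$. The upper bound follows from Corollary 4.5 and (C.1). For $r\le T$, we have $\lceil(T+1)/r\rceil\le2T/r$, so Theorems 5.1 and 5.2 give the lower bound.

If $T>m^2$, then (C.2) gives $N(1/T)\le2N(0)$ and $N(\delta_T)\lesssim N(0)\log m$. Apply (C.3) and Corollary 4.5.

The sequence $\varepsilon_T$ is nonincreasing, and $N(\delta_T)\to N(0)$ by (C.2). The same two bounds give the statement about the limit. ∎

*Proof of Corollary 6.1.* Take $p=1$, $\psi_k=1$ and $\delta=\delta_T$. For $c>0$, the weights $M_k=c$ and $E_{kl}=cW_{kl}/\delta^2$ are admissible, and
$$\omega_k=\frac1c\big[(I+\delta^{-2}(I-W))^{-1}\big]_{kk}\le\frac{1+\delta^2h}{cm}.$$
A common comparator has $Q(V)\le cmB^2$. Choose $c$ to equalize this with the resulting bound on $\|\omega\|_q$. Theorem 4.3 then applies with $\bar N^2=B^2m^{1/q}(1+\delta^2h)$, which gives the upper bound.

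For the lower bound, take the common model $\theta=B\mathbf 1/\sqrt m\in\mathbb R^m$. One cluster with $\xi_k=e_k$ gives $\langle\xi_k,\theta\rangle=B/\sqrt m$. Singleton clusters with $\xi_k=\theta/B$ give $\langle\xi_k,\theta\rangle=B$. Apply Theorem 5.1 with $r=T+1$ and $r=1$, respectively. ∎

*Proof of Corollary 6.2.* The quantity $N(\mathcal K_{\rm com},\delta)$ is the supremum of $\|(\langle e_k,\varphi_k\rangle)_k\|_{1+\alpha}$ over vectors $\varphi_k\in\mathbb R^m$ of norm at most $B$ that differ by at most $\delta B$ across edges.

A $\delta$-drift applied to a comparator of $\mathcal K^{(s)}$ produces such vectors with parameter $s+\delta$. This proves the upper bound.

Conversely, $N(\mathcal K^{(s)},\delta)\ge N(\mathcal K_{\rm com},\delta)$ by inclusion. Taking $A_k=I$ gives $N(\mathcal K^{(s)},\delta)\ge N(\mathcal K_{\rm com},s)$. Now use (C.1). The last assertion follows from Theorem 3.3. ∎

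*Proof of Corollary 6.3.* For $\alpha=0$, we have $N(0)=\sup\|\Theta\|_*$ and $\Lambda_1=\sup\sum_k\|\theta_k\|$. The upper bound follows from Corollary 4.5 and (C.2). The lower bound follows from (C.3) and Theorem 5.1 with $r=1$. ∎
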